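# Optimal Fill Distance along Trajectories up to Topological Conjugacy, and Koopman Approximation with Pullback Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Koopman operator is approximated with kernels centered along one trajectory, the error is governed by the fill distance of the samples. We determine which homeomorphisms of a closed connected $d$-manifold attain the best possible fill distance, of order $n^{-1/d}$, after a continuous change of coordinates. For $d\ge2$, this can be achieved for every initial condition if and only if the system is minimal and uniquely ergodic. It can be achieved for almost every initial condition, with respect to volume in the new coordinates, if and only if there is an ergodic measure of full support. For $d=1$, the system must be conjugate to a badly approximable rotation. The same conditions decide whether some pullback of a Sobolev kernel gives the optimal worst-case rate for the projection-based Koopman approximation on its native space. The change of coordinates depends on the system and in general cannot be Hölder continuous.

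## I. INTRODUCTION

Paruchuri, Guo, Kepler, Ryan, Wang, Kurdila and Stilwell [1] approximate the Koopman operator of a recursion $x_{k+1}=f(x_k)$ using kernels centered along a trajectory that is dense in a manifold. Their bounds are powers of the fill distance of the samples, as are later bounds for kernel EDMD [2]. If $n$ centers can be placed freely, the fill distance can be made of order $n^{-1/d}$, and no smaller. Along a trajectory the centers are placed by the dynamics, and the fill distance may decay arbitrarily slowly.

Few systems are known to attain the order $n^{-1/d}$. Badly approximable translations of a torus do so, and they are exactly the translations with quasi-uniform orbits [3], [4]. Independent random samples lose a logarithmic factor [5]. The equivalent notion of cover time has been estimated for classes of interval maps in [6], [7]. We know of no earlier example, on a closed manifold other than a torus, in which all or almost all trajectories fill at the optimal rate.

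These studies fix the metric. The framework of [1] suggests varying it, since it includes the pullback kernels $\mathfrak K(\gamma(x),\gamma(y))$. For a homeomorphism $\gamma$, the relevant fill distance is that of the image of the trajectory under $\gamma$. We therefore ask: *for which systems is there a pullback kernel whose best approximation rate is attained by the trajectory itself?*

### A. Summary of New Results

*1) The Problem Setup and Formulation:* Throughout, $M$ is a compact, connected, smooth Riemannian manifold of dimension $d$ without boundary, and $f:M\to M$ is a homeomorphism. We write
$$\Omega_n(x)=\{x,f(x),\dots,f^{n-1}(x)\},\qquad h(\Omega)=\max_{y\in M}\operatorname{dist}(y,\Omega).$$
Comparing volumes shows that $h(\Omega)\ge cn^{-1/d}$ for any $n$ points. Invariant measures are Borel probability measures. The map $f$ is *strictly ergodic* if all forward orbits are dense and there is only one invariant measure.

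*2) Optimal Fill Distance:* Let $d\ge2$. Theorem 3 gives, for every strictly ergodic $f$, a homeomorphism $\gamma$ of $M$ such that
$$h(\gamma\Omega_n(x))\le C_M\,n^{-1/d}\tag{1}$$
for all $x$ and $n$. The constant depends only on $M$. If $f$ merely has an ergodic measure $\mu$ of full support, there is a $\gamma$ such that (1) holds for $\mu$-almost every $x$ and all $n\ge n_0(x)$. Theorem 4 gives the converses.

Thus, in dimension at least two, neither arithmetic nor entropy is a topological obstruction to optimal filling. On the circle the arithmetic obstruction remains (Proposition 2).

*3) Projection-Based Approximations:* Suppose that the native space of $\mathfrak K$ is $W^{t,2}(M)$, with $t$ as in Section II-A. Under the same dynamical conditions, the projection-based approximation built from the pullback kernel has worst-case pointwise error of order $n^{-(t/d-1/2)}$ on its native space (Corollary 1). No choice of $n$ centers has a better order.

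*4) The Construction:* We label the times along a trajectory by small dyadic cells, so that every cell is served regularly at every scale. A homeomorphism close to the current coordinates then sends most samples into their labels. Repeating this gives $\gamma$ as a limit. The main difficulties are to keep the constants bounded and to keep the limit injective. The use of successive small homeomorphisms goes back to Oxtoby and Ulam [8].

## II. CONSTRUCTIONS IN RKH SPACES AND ON MANIFOLDS

For maps of $M$ we put $\|\phi-\psi\|=\max_x\operatorname{dist}(\phi(x),\psi(x))$.

### A. The Pullback Spaces $\gamma^*(H_M)$

As in [1], let $\mathfrak K$ be a kernel whose native space $H_M$ is $W^{t,2}(M)$ with an equivalent norm. Let $s$ be an integer with $d/2<s\le\lceil t\rceil-1$. We use the following sampling inequalities; see [1, Theorem 1] and [9, Section 4.2].

**Theorem 1 (many zeros).** *If $u\in W^{t,2}(M)$ vanishes on a finite set with sufficiently small fill distance $h$, then*
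$$\|u\|_{W^{s,2}}\le Ch^{t-s}\|u\|_{W^{t,2}},\qquad \|u\|_\infty\le Ch^{t-d/2}\|u\|_{W^{t,2}}.$$

By Sobolev embedding, the smallness condition can be dropped after enlarging $C$.

For a homeomorphism $\gamma$, the kernel $\mathfrak K(\gamma(x),\gamma(y))$ has native space $\gamma^*(H_M)=\{u\circ\gamma:u\in H_M\}$, normed by $\|u\|_{H_M}$. This space is dense in $C(M)$. Let $P_n$ be the orthogonal projection onto the span of the kernel sections centered at $\Omega_n(x)$. The Koopman operator and its projection-based approximation are
$$U_fg=g\circ f,\qquad U_f^ng=(P_ng)\circ f.$$
Let $e_n(x)$ be the supremum of $\|U_fg-U_f^ng\|_\infty$ over the unit ball of $\gamma^*(H_M)$. Define $e_{n,s}(x)$ in the same way, with the error measured in $(\gamma\circ f)^*(W^{s,2}(M))$.

**Lemma 1.** *With $h=h(\gamma\Omega_n(x))$, we have $e_n(x)\asymp h^{t-d/2}$ and $e_{n,s}(x)\asymp h^{t-s}$. The constants do not depend on $f,\gamma,x$ or $n$.*

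*Proof.* For $g=u\circ\gamma$, the error is $(u-Pu)\circ\gamma\circ f$, where $P$ is the projection in $H_M$ associated with $\gamma\Omega_n(x)$. The function $u-Pu$ vanishes on that set and has $H_M$-norm at most that of $u$. Theorem 1 gives the upper bounds.

For the lower bounds, let $u$ be a standard bump of height one and radius comparable to $h$, supported away from $\gamma\Omega_n(x)$. Then $Pu=0$. Scaling gives $\|u\|_{W^{t,2}}\lesssim h^{d/2-t}$ and $\|u\|_{W^{s,2}}\gtrsim h^{d/2-s}$. ∎

### B. Dyadic Cells

A smooth triangulation expresses $M$ as a finite union of bi-Lipschitz images of $[0,1]^d$ with disjoint interiors. After bisecting some of them, we may assume that there are $2^{l_0}$, with $l_0\ge1$.

The *cells* of level $l_0$ are the images of the open cube. Higher levels are obtained by bisecting into open boxes, cycling through the coordinate directions. Lower levels are obtained by taking unions in pairs, except that the cell of level $0$ is $M$ itself.

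The cells form a binary tree. The family $\mathcal Q_l$ of level $l$ consists of $2^l$ disjoint open sets whose closures cover $M$. Their diameters are at most
$$r_l=c_0\,2^{-l/d},$$
where $c_0$ depends only on $M$.

### C. Splitting Sets of Times

An *interval* is a finite interval of integers. A set $S\subset\mathbb Z$ is *$(\alpha,\beta)$-ample on* an interval $I$ if
$$|S\cap I|\ge\alpha|I|-\beta.$$
If such a set is dealt cyclically, in increasing order, among $N$ recipients, then each share is $(\alpha/N,\beta/N+1)$-ample on $I$.

The next lemma is the standard argument for the discrepancy of two permutations [10].

**Lemma 2.** *Let $S\subset\mathbb Z$ be finite and colored. There is a partition $S=S_0\sqcup S_1$ such that*
$$\Big||S_i\cap X\cap I|-\tfrac12|X\cap I|\Big|\le1$$
*for $i=0,1$, every interval $I$, and $X$ equal to $S$ or to any color class.*

*Proof.* Pair off consecutive elements of $S$. Separately, pair off consecutive elements of each color class. A union of two matchings is bipartite, so some partition separates every pair. All but at most two elements of $X\cap I$ are paired within $X\cap I$. ∎

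Let $b\ge1$, $T\ge2$, and $2^p\ge2^bT$, with $b,p$ integers. Consider the binary tree of depth $b(p+1)$. The *word* of a terminal node is the element of $\{0,1\}^b$ formed by the digits of its address in positions $p+1,2(p+1),\dots,b(p+1)$.

**Lemma 3.** *Let a finite set $S\subset\mathbb Z$ be colored by $\{0,1\}^b$. Its elements can be passed down this tree so that each reaches a terminal node whose word is its color, and so that the following holds for all intervals $I$, all $\alpha>0$ and all $\beta\ge4$.*

*If every color class is $(2^{-b}\alpha,T)$-ample on $I$, then every terminal node receives a set that is $(2^{-b(p+1)}\alpha,3)$-ample on $I$. If also $S$ is $(\alpha,\beta)$-ample on $I$, then every node of depth $u$ receives a set that is $(2^{-u}\alpha,\beta)$-ample on $I$.*

*Proof.* There are $b$ rounds. In round $i$, divide the elements at each node into two groups according to the $i$th letter of their color. For $p$ generations, apply Lemma 2 to each group and give one half of each group to each child. In the next generation, give group $0$ to child $0$ and group $1$ to child $1$.

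Each halving halves the rate of a color class and preserves its constant $T$, since $T/2+1\le T$. Round $i$ starts at depth $u=(i-1)(p+1)$. Each group then consists of $2^{b-i}$ colors, each $(2^{-b-(i-1)p}\alpha,T)$-ample. The group is therefore $(2^{-u-1}\alpha,2^bT)$-ample.

After $p$ halvings, its rate is $2^{-u-p-1}\alpha$ and its constant is at most $2^{b-p}T+2\le3$. This proves the first assertion, and also the second at the end of each round. Within a round, a halving changes the constant for the whole node from $\beta$ to at most $\beta/2+2\le\beta$. ∎

### D. Moving Samples by Homeomorphisms

In this subsection $d\ge2$. A *body* in $M$ is the image of a compact convex subset of $\mathbb R^d$ with nonempty interior, under a topological embedding of an open neighborhood of that subset. The next lemma is a variant of a familiar fact about moving finitely many points [11].

**Lemma 4.** *Let $K_1,\dots,K_m$ be disjoint bodies. Let $V_1,\dots,V_m$ be nonempty open sets with $\operatorname{diam}(K_i\cup V_i)\le\rho$. There is a homeomorphism $\psi$ with $\psi(K_i)\subset V_i$ for all $i$ and $\|\psi-\mathrm{id}\|\le4\rho$.*

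*Proof.* Choose interior points $y_i\in K_i$ and distinct points $y_i'\in V_i$. Join $y_i$ to $y_i'$ by a minimizing geodesic parametrized on $[0,1]$. The diagonal of $M\times M$ has codimension $d\ge2$. So, after a $C^1$-small perturbation with fixed endpoints, the paths occupy distinct points at each instant and have speed less than $2\rho$.

Extend their velocities to a smooth time-dependent vector field of norm less than $2\rho$. Its time-one map $\phi$ sends $y_i$ to $y_i'$. In disjoint neighborhoods of the $K_i$ of diameter at most $2\rho$, use radial homeomorphisms to squeeze $K_i$ toward $y_i$ until it lies in $\phi^{-1}(V_i)$. Then apply $\phi$. ∎

We need Gutman's marker theorem [12], in the form recorded in [13, Theorem 2.5 of the arXiv version].

**Theorem 2 (markers).** *Let $f$ be a homeomorphism without periodic points of a compact metric space of dimension $d$. For each integer $L\ge1$ there is an open set $Z$ such that $Z\cap f^kZ=\emptyset$ for $0<k<L$, and the sets $f^kZ$, $0\le k<2(d+1)L$, cover the space.*

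Put $J_0=(d+1)(4d+5)$. The next lemma realizes prescribed itineraries with a number of errors that depends only on $d$. Its scores are modeled on the dynamical Voronoi tilings of [14].

**Lemma 5.** *Suppose that $f$ has no periodic points. Let $\delta>0$, let $L\ge1$ be an integer, and put $\Lambda=2(d+1)L$. For each $z\in M$ and $|k|\le\Lambda$, let $V_k(z)$ be a nonempty open subset of the closed ball $\bar B(f^kz,2\delta)$. There is a homeomorphism $\psi$ with $\|\psi-\mathrm{id}\|\le16\delta$ and the following property.*

*For every $x$ and $n\le L$, all but $J_0^2$ elements of $[0,n)$ lie in at most $J_0$ disjoint subintervals. For each such subinterval $I$ there are $z\in M$ and $u\in\mathbb Z$ such that $I-u\subset[-\Lambda,\Lambda]$, and $\psi(f^vx)\in V_{v-u}(z)$ for all but at most $d$ values of $v\in I$.*

*Proof.* Take $Z$ from Theorem 2, and a compact $Z'\subset Z$ whose first $\Lambda$ iterates still cover $M$. Cover $Z'$ by open sets $Y_1,\dots,Y_m\subset Z$ of multiplicity at most $d+1$. We require that each lie in a chart and that $\operatorname{diam}f^kY_i\le\delta$ for $|k|\le\Lambda$. Choose $z_i\in Y_i$. Choose continuous functions $w_i:M\to[0,1]$ supported in $Y_i$, with $\max_iw_i=1$ on $Z'$.

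With $\tau=1/(m+1)$, define the scores
$$\Phi_{i,k}(y)=\Lambda^2w_i(f^{-k}y)-(k+i\tau)^2,\qquad 1\le i\le m,\ k\in\mathbb Z.$$
At every point, the largest score is at least $\Lambda^2-(\Lambda-\tau)^2\ge\tau$. A positive score forces $|k|\le\Lambda$ and $y\in f^kY_i$. Let $K_{i,k}$ be the set where $\Phi_{i,k}$ exceeds every other score by at least $\tau$. These sets are compact and disjoint, they are empty for $|k|>\Lambda$, and $K_{i,k}\subset f^kY_i$.

Fix a small $\zeta>0$. For each $i$ and $|k|\le\Lambda$, work in the chart of $Y_i$. Delete from $\mathbb R^d$ all points having a coordinate at distance less than $\zeta/(4\Lambda+2)$ from $\zeta(\mathbb Z+k/(2\Lambda+1))$. What remains is a family of disjoint closed cubes. Any given point is deleted for at most $d$ values of $k$.

Keep the cubes that meet $f^{-k}K_{i,k}$. For small $\zeta$ they lie in $Y_i$, and their images under $f^k$, taken over all $i$ and $k$, are disjoint bodies. Lemma 4 with $\rho=4\delta$ gives a homeomorphism $\psi$ that sends each such body into $V_k(z_i)$.

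Now fix $x$ and $n\le L$. At time $v$, give the pair $(i,u)$ the score
$$\Phi_{i,v-u}(f^vx)=\Lambda^2w_i(f^ux)-(v-u+i\tau)^2.$$
Call the pair *active* if this is positive for some $v\in[0,n)$. In that case $f^ux\in Y_i$ and $-\Lambda\le u<L+\Lambda$. Visits to $Z$ are at least $L$ apart, so there are at most $4d+5$ such $u$, and at most $J_0$ active pairs.

The difference between the scores of two distinct pairs is affine in $v$, with slope of absolute value at least $2\tau$. Hence the set of $v\in[0,n)$ with $f^vx\in K_{i,v-u}$ is an interval, which is empty unless $(i,u)$ is active. Also, two given scores differ by less than $\tau$ at no more than one integer $v$.

If $f^vx$ lies in none of the sets $K_{i,k}$, its two largest scores are positive and differ by less than $\tau$. This happens for at most $J_0^2$ values of $v$. Finally, on the interval belonging to $(i,u)$ we have $\psi(f^vx)\in V_{v-u}(z_i)$, unless the point $f^ux$ was deleted for $k=v-u$. That excludes at most $d$ values of $v$. ∎

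## III. FILL DISTANCE AND APPROXIMATIONS OF THE KOOPMAN OPERATOR

Let $d\ge2$. The constants
$$J=2J_0^2,\qquad D=4J,\qquad C_1=2J(D+3),\qquad A=\frac5{1-2^{-1/d}}$$
depend only on $d$. For a homeomorphism $\gamma$, let $E(\gamma,j,\theta)$ be the set of $x$ such that
$$\#\{0\le k<n:\gamma(f^kx)\in Q\}\ge\theta2^{-j}n-D\quad\text{for all }Q\in\mathcal Q_j,\ n\ge1.$$
The inductive step passes this inequality to a finer level without increasing $D$.

**Proposition 1.** *Let $\mu$ be an ergodic invariant measure of full support. Let $\frac12<\theta'<\theta\le1$ and $\varepsilon>0$, and suppose that $E=E(\gamma,j,\theta)$ has positive measure. There are $j'>j$, a homeomorphism $\gamma'$, and a set $G$ with $\mu(G)\ge1-\varepsilon$ such that:*

1. *$\|\gamma'-\gamma\|\le5r_j$;*
2. *$\operatorname{dist}(\gamma'x,\gamma'y)\le2Ar_{j'}$ implies $\operatorname{dist}(x,y)\le\varepsilon$;*
3. *$h(\gamma'\Omega_{C_12^l}(x))\le2r_l$ for $x\in G\cap E$ and $j\le l\le j'$;*
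4. *$\mu(E(\gamma',j',\theta'))\ge1-\varepsilon$.*

*If $f$ is strictly ergodic and $E=M$, we can have $G=E(\gamma',j',\theta')=M$.*

*Proof.* We call the situation in the last sentence the *uniform case*.

**Step 1: Classes.** Choose $\eta\in(0,1)$ with $\theta_1:=(1-\eta)^3\theta>\theta'$. Put $\lambda=(\theta_1-\theta')/3$ and $\varepsilon_1=\lambda\varepsilon/3$. Choose $0<\delta\le\varepsilon/33$ so that points at distance at most $16\delta$ have $\gamma$-images at distance at most $r_j$.

For $Q\in\mathcal Q_j$ let $O_Q=\gamma^{-1}Q$. The ergodic theorem gives $\mu(O_Q)\ge\theta2^{-j}$. Cover $M$ by finitely many open balls $B_i$ of diameter less than $\delta$ with $\mu$-null boundaries. The nonempty sets
$$a=(O_Q\cap\bar B_i)\setminus\bigcup_{i'<i}\bar B_{i'}$$
are called *classes*. They partition each $O_Q$. Each class has nonempty interior $a^\circ$, and $\mu(a^\circ)=\mu(a)>0$.

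By the ergodic theorem, there are $T_0\ge0$ and a set $G_0$ of measure at least $1-\varepsilon_1$ with the following property. For $x\in G_0$, the visit times of $x$ to each class $a$ are $((1-\eta)\mu(a),T_0)$-ample on every $[0,n)$. In the uniform case we can take $G_0=M$. Indeed, ergodic averages of continuous functions then converge uniformly, and the indicator of $a^\circ$ is an increasing limit of continuous functions.

Call an interval *good* for a point $z$ if the visit times of $z$ to all classes are ample on it in this sense. Call it *very good* if, in addition, the visit times to each $O_Q$ are $(\theta2^{-j},D)$-ample on it. In the uniform case, every interval is very good for every point.

**Step 2: Preliminary coordinates.** Choose $b\ge1$ and positive integers $n_a$ such that, for every $Q\in\mathcal Q_j$,
$$\sum_{a\subset O_Q}n_a=2^b,\qquad \frac{\mu(a)}{n_a}\ge(1-\eta)\theta2^{-j-b}.\tag{2}$$
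It suffices to take $n_a2^{-b}$ close to $\mu(a)/\mu(O_Q)$. For each $Q$, distribute the words of $\{0,1\}^b$ among the classes in $O_Q$, giving $n_a$ words to $a$.

Put $T=T_0+3$. Choose $p$ with $2^p\ge2^bT$ and $j_1:=j+b(p+1)\ge l_0$. Each $R\in\mathcal Q_{j_1}$ is a terminal node of the tree of Lemma 3 rooted at its ancestor $Q\in\mathcal Q_j$. Let $a(R)\subset O_Q$ be the class that owns its word.

Choose $p_0$ with $2^{-p_0}\le\eta$, and put $\kappa=2^{-p_0}(1-\eta)\min_a\mu(a)$. For $j_2\ge j_1+2d$, call a cell of level $j_2$ a *rim cell* if it touches the boundary of its ancestor of level $j_1$. Call the other cells of level $j_2$ *inner*. The proportion of rim cells tends to zero as $j_2\to\infty$. Fix $j_2$ so that their number $N$ satisfies
$$T\le N\le\kappa2^{j_2}.\tag{3}$$
The first inequality is automatic, since $N\ge2^{j_1}\ge T$.

The closures of the inner cells in $R\in\mathcal Q_{j_1}$ form a body $K_R\subset R$. Both $K_R$ and $\gamma(a(R)^\circ)$ lie in the same cell of level $j$. Lemma 4 gives a homeomorphism $\chi$ with $\chi(K_R)\subset\gamma(a(R)^\circ)$ for all $R$ and $\|\chi-\mathrm{id}\|\le4r_j$. Then $\sigma=\chi^{-1}\circ\gamma$ satisfies
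$$\|\sigma-\gamma\|\le4r_j,\qquad \sigma^{-1}(K_R)\subset a(R).\tag{4}$$
Choose $j'\ge j_2$ such that
$$\operatorname{dist}(y,y')\le2Ar_{j'}\ \Longrightarrow\ \operatorname{dist}(\sigma^{-1}y,\sigma^{-1}y')\le\delta.\tag{5}$$
Cells of level $j'$ will be called *leaves*.

**Step 3: Labels.** Fix $z\in M$ and a finite interval of times. We label some of these times $k$ by leaves $q_k(z)$, using only the sequence of classes visited during the interval. The labels will have three properties.

- **(L1)** $\sigma^{-1}(q_k(z))\subset\bar B(f^kz,2\delta)$.
- **(L2)** On each good subinterval, the times labeled by any given leaf are $(\theta_12^{-j'},3)$-ample.
- **(L3)** On each very good subinterval, for $j\le l\le j'$ and $Q\in\mathcal Q_l$, the times whose labels lie in the closed $r_l$-neighborhood of $Q$ are $(\theta_12^{-l},D+2)$-ample.

For each $Q\in\mathcal Q_j$, color the visit times to $O_Q$ by class. Apply Lemma 2 successively $p_0$ times, retaining one half each time. Call the retained times *reserved* and the other visit times *ordinary*. In any interval, the number of reserved times differs by at most $2$ from $2^{-p_0}$ times the number of visits. This holds for $O_Q$ and for each class.

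On a good interval, the reserved times of class $a$ are therefore $(\kappa,T)$-ample, and its ordinary times are $((1-\eta)^2\mu(a),T_0+2)$-ample. On a very good interval, the ordinary times of $O_Q$ are $(\theta_12^{-j},D+2)$-ample.

*Ordinary times.* Deal the ordinary times of class $a$ cyclically among its $n_a$ words. By (2), the times given to each word are $(\theta_12^{-j-b},T)$-ample on good intervals. Apply Lemma 3 below each $Q\in\mathcal Q_j$, with $\alpha=\theta_12^{-j}$ and $\beta=D+2$. From level $j_1$ down to the leaves, deal alternately to the two children.

Every cell of level $l\in[j,j']$ receives a set that is $(\theta_12^{-l},D+2)$-ample on very good intervals. For $l\ge j_1$, this set is $(\theta_12^{-l},3)$-ample on good intervals.

A time that reaches a leaf in an inner cell takes that leaf as its label. Suppose instead that it reaches a leaf in a rim cell. That rim cell touches an inner cell with the same ancestor $R\in\mathcal Q_{j_1}$, and we use any leaf in that inner cell as the label. In both cases the label lies in $K_R$ and $f^kz\in a(R)$, so (4) gives (L1).

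Since inner cells have diameter at most $r_{j_2}$, (L3) holds for $l\le j_2$. Both (L2) and (L3) hold for cells contained in inner cells. It remains to serve the cells contained in rim cells.

*Reserved times.* Call a leaf $q$ *available* to a class $a$ if $\sigma^{-1}q$ meets $a$. The union of the classes is dense, so every leaf is available to some class.

Treat each class $a$ separately. Deal its reserved times cyclically among the $N$ rim cells. Leave unlabeled those dealt to a cell that contains no available leaf. Pass the others down the tree, dealing alternately when both children contain available leaves, and otherwise using the one child that does. Label each time by the leaf it reaches. Property (L1) follows from (5).

Let $Q$ be a cell of level $l\in[j_2,j']$ contained in a rim cell. It contains a leaf available to some class. On good intervals, the times it receives from that class are $(\kappa N^{-1}2^{j_2-l},2)$-ample, because $T/N+1\le2$. By (3), they are $(2^{-l},2)$-ample. This completes (L2) and (L3).

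**Step 4: Realizing the labels.** Choose an integer $L\ge C_12^{j'}$ with $D/L\le\lambda2^{-j'}$. We find a homeomorphism $\psi$ with $\|\psi-\mathrm{id}\|\le16\delta$ and a set $G$ with $\mu(G)\ge1-3\varepsilon_1$, such that $\gamma'=\sigma\circ\psi$ satisfies the following for $n\le L$. For $x\in G$ and every leaf $q$,
$$\#\{0\le k<n:\gamma'(f^kx)\in q\}\ge\theta_12^{-j'}n-D.\tag{6}$$
For $x\in G\cap E$, $j\le l\le j'$ and $Q\in\mathcal Q_l$,
$$\#\{0\le k<n:\operatorname{dist}(\gamma'(f^kx),Q)\le r_l\}\ge\theta_12^{-l}n-J(D+3).\tag{7}$$

In the uniform case, $f$ has no periodic points. For each $z$, label the times in $[-\Lambda,\Lambda]$, where $\Lambda=2(d+1)L$. Apply Lemma 5 with $V_k(z)=\sigma^{-1}(q_k(z))$, using the open $\delta$-ball about $f^kz$ at unlabeled times. An $(\alpha,\beta)$-ampleness bound for the labels, with $\alpha\le1$, gives at least
$$\alpha(n-J_0^2)-J_0\beta-dJ_0\ge\alpha n-J(\beta+1)$$
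actual visits. Thus (L2) and (L3) give (6) and (7) with $G=M$.

In the general case, $\mu$ has no atoms, since it is ergodic and has full support. Rokhlin's lemma gives a measurable set $Z$ and a height $\Lambda\ge L$ such that $Z,\dots,f^{\Lambda-1}Z$ are disjoint and the levels $0,\dots,\Lambda-L$ have total measure at least $1-\varepsilon_1$. For $z\in Z$, label the times in $[0,\Lambda)$, and give the point $f^kz$ the label $q_k(z)$. There are finitely many possible sequences of classes, so this labeling of points is measurable.

For each leaf $q$, choose a compact set $X_q$ of points labeled $q$, omitting a total measure less than $\varepsilon_1/(2L)$. By the Besicovitch covering theorem in charts, finitely many disjoint bodies cover all but measure $\varepsilon_1/(2L)$ of $M$. We take them to have diameter less than $\delta$, and to be so small that each meets at most one $X_q$. By (L1) and Lemma 4 with $\rho=4\delta$, there is a $\psi$ that sends every body meeting $X_q$ into $\sigma^{-1}q$.

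Thus $\gamma'$ sends each labeled point into its label, outside an exceptional set of measure at most $\varepsilon_1/L$. Let $G$ consist of the points of $G_0$ in levels $0,\dots,\Lambda-L$ whose first $L$ iterates avoid the exceptional set. Then $\mu(G)\ge1-3\varepsilon_1$. If $x=f^uz\in G$ lies in level $u$, the interval $[u,u+n)$ is good for $z$, and it is very good if $x\in E$. This proves (6) and (7).

**Step 5: Verification.** Assertion 1 follows from (4) and the choice of $\delta$. Under the hypothesis of assertion 2, (5) gives $\operatorname{dist}(\psi x,\psi y)\le\delta$, so $\operatorname{dist}(x,y)\le33\delta\le\varepsilon$. For $n=C_12^l$, the right side of (7) is positive, which gives assertion 3.

For assertion 4, apply the maximal ergodic inequality to $f^L$. It shows that, outside a set of measure $3\varepsilon_1/\lambda=\varepsilon$, the following holds for every $m\ge1$: at most $\lambda m$ of the points $x,f^Lx,\dots,f^{(m-1)L}x$ lie outside $G$. In the uniform case this holds for every $x$.

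For such an $x$, cut $[0,n)$ into $m=\lceil n/L\rceil$ consecutive blocks of length $L$, the last possibly shorter. The blocks starting outside $G$ have total length at most $2\lambda n$. Indeed, there are none if $m=1$, and otherwise $mL\le2n$. Summing (6) over the other blocks gives at least
$$\theta_12^{-j'}(1-2\lambda)n-D(n/L+1)\ge\theta'2^{-j'}n-D$$
visits to each leaf. ∎

**Theorem 3.** *Let $d\ge2$. There is a constant $C_M$, depending only on $M$, with the following properties.*

*(a) If $f$ is strictly ergodic, there is a homeomorphism $\gamma$ such that (1) holds for all $x\in M$ and $n\ge1$.*

*(b) If $\mu$ is an ergodic invariant measure of full support, there is a homeomorphism $\gamma$ such that, for $\mu$-almost every $x$, (1) holds for all sufficiently large $n$.*

*Proof.* In case (a), let $\mu$ be the invariant measure, which has full support. Start from $\gamma^{(0)}=\mathrm{id}$ and $j^{(0)}=0$, noting that $E(\mathrm{id},0,1)=M$. Apply Proposition 1 repeatedly, with
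$$\theta^{(i)}=\tfrac12+2^{-i-1},\qquad \varepsilon^{(i)}=2^{-i-1}.$$
This gives homeomorphisms $\gamma^{(i)}$, increasing levels $j^{(i)}$, and sets $G^{(i)}$. Write $E^{(i)}=E(\gamma^{(i)},j^{(i)},\theta^{(i)})$.

By assertion 1, the maps converge uniformly to a continuous surjection $\gamma$, and $\|\gamma-\gamma^{(i)}\|\le Ar_{j^{(i)}}$. If $\gamma x=\gamma y$, then
$$\operatorname{dist}(\gamma^{(i+1)}x,\gamma^{(i+1)}y)\le2Ar_{j^{(i+1)}}.$$
Assertion 2 gives $\operatorname{dist}(x,y)\le\varepsilon^{(i)}$ for every $i$. So $\gamma$ is injective, and hence a homeomorphism.

For $x\in G^{(i)}\cap E^{(i)}$ and $j^{(i)}\le l\le j^{(i+1)}$, assertion 3 gives
$$h(\gamma\Omega_{C_12^l}(x))\le(2+A)r_l.$$
In case (a), this holds for all $x$ and $l\ge0$. In case (b), the Borel–Cantelli lemma shows that it holds for almost every $x$ and all large $l$. The fill distance is nonincreasing in $n$ and is at most $c_0$. Thus (1) holds with $C_M=(2+A)c_0(2C_1)^{1/d}$. ∎

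Call a trajectory *optimal* if the fill distance of its first $n$ points is $O(n^{-1/d})$, with a constant that may depend on the trajectory.

**Theorem 4.** *Let $d\ge2$.*

*(a) There is a homeomorphism $\gamma$ such that every trajectory of $\gamma f\gamma^{-1}$ is optimal if and only if $f$ is strictly ergodic.*

*(b) There is a homeomorphism $\gamma$ such that volume-almost every trajectory of $\gamma f\gamma^{-1}$ is optimal if and only if $f$ has an ergodic invariant measure of full support. The same equivalence holds if optimality is required only on a set of positive volume.*

*Proof.* Write $F=\gamma f\gamma^{-1}$. Let $\nu_n$ be the empirical measures of an optimal trajectory of $F$, and let $\nu$ be a weak limit point. We claim that
$$\nu\ge c\operatorname{vol}\quad\text{for some }c>0.\tag{8}$$
Let $K$ be closed, with closed $\epsilon$-neighborhood $K^\epsilon$. For large $n$, the balls of radius $Cn^{-1/d}$ about the samples in $K^\epsilon$ cover $K$. Hence $\operatorname{vol}(K)\le C'\nu_n(K^\epsilon)$. Passing to the limit, and then letting $\epsilon\to0$, proves (8).

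If every trajectory is optimal, every trajectory is dense. Each ergodic measure has a generic point and so satisfies (8). Distinct ergodic measures are mutually singular, so there is only one. Together with Theorem 3(a), this proves (a).

Suppose that the optimal initial conditions have positive volume. Any one of them yields an invariant measure satisfying (8). For any invariant measure, almost every point is generic for some ergodic measure. By (8), the same holds for volume-almost every point. Hence some optimal trajectory is generic for an ergodic measure, and that measure has full support by (8).

Conversely, let $\mu$ be ergodic with full support, and take $\gamma$ from Theorem 3(b). Applying (8) at a generic point gives $\gamma_*\mu\ge c\operatorname{vol}$. The exceptional initial conditions for $F$ are $\gamma_*\mu$-null, and so they have zero volume. ∎

**Corollary 1.** *Let $d\ge2$, and let $\mathfrak K,t,s$ be as in Section II-A. There is a homeomorphism $\gamma$ whose pullback kernel satisfies*
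$$e_n(x)\le Cn^{-(t/d-1/2)},\qquad e_{n,s}(x)\le Cn^{-(t-s)/d}\tag{9}$$
*for all $x$ and $n$ if and only if $f$ is strictly ergodic.*

*There is a $\gamma$ such that (9) holds for all large $n$, for volume-almost every value of $\gamma(x)$, if and only if $f$ has an ergodic invariant measure of full support. Given such a measure $\mu$, we can also arrange this for $\mu$-almost every $x$.*

*The constant $C$ can be taken independent of $f$. No choice of $n$ centers improves the order of either bound.*

*Proof.* Combine Lemma 1 with Theorems 3 and 4. The lower bounds in Lemma 1 apply to arbitrary centers, and any $n$ points have fill distance at least $cn^{-1/d}$. ∎

## IV. EXAMPLES

### A. Spheres and Chaotic Systems

Every closed connected manifold with a smooth locally free circle action carries a strictly ergodic diffeomorphism [15]. Theorem 3(a) therefore gives a homeomorphism of $S^3$ for which every orbit segment of length $n$ is $Cn^{-1/3}$-dense. It can be chosen with positive topological entropy. Indeed, a closed manifold of dimension at least two that carries a strictly ergodic homeomorphism also carries one of positive entropy [16].

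Theorem 3(b) applies to the cat map of $\mathbb T^2$ with Lebesgue measure. It also applies on every $M$ with $d\ge2$, since each carries an ergodic volume-preserving homeomorphism [8]. Thus every such manifold, including $S^2$, has a homeomorphism for which almost every trajectory is optimal.

### B. Liouville Translations

Let $f(x)=x+\omega$ be a minimal translation of $\mathbb T^d$, $d\ge2$. Suppose that for every $k$ there are infinitely many $q$ with $\operatorname{dist}(q\omega,\mathbb Z^d)\le q^{-k}$. Such vectors form a residual set, and Theorem 3(a) applies to them.

Here $\gamma$ cannot be Hölder continuous. For $n=q^2$, the set $\Omega_n(x)$ lies within $q^{1-k}$ of $\Omega_q(x)$. If $\gamma$ had Hölder exponent $\alpha>0$, then
$$h(\gamma\Omega_n(x))\ge cq^{-1/d}-Cq^{-\alpha(k-1)}.$$
For large $k$ and $q$, this is at least a constant times $n^{-1/(2d)}$, contradicting (1).

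### C. Invariant Circles

In the bouncing ball example of [1], the samples appear to fill an invariant closed curve. On such a curve the answer is different.

**Proposition 2.** *Let $M$ be a circle. If some topological conjugate of $f$ has an optimal trajectory, then $f$ is conjugate to a rotation by a badly approximable number. Conversely, every trajectory of such a rotation is optimal.*

*Proof.* The converse is classical; see [3]. For the first assertion, normalize the length of $M$ to one. A circle homeomorphism with a dense orbit is conjugate to an irrational rotation. So we may assume that $f(x)=x+\omega$ and $h(\gamma\Omega_n(x))\le C/n$. The proof of (8) is valid for $d=1$, and it gives $|\gamma(I)|\le|I|/c$ for every arc $I$.

Suppose that $|\omega-p/q|\le\epsilon q^{-2}$ with $\epsilon\le c/4$. Put $n=\lfloor cq/(2\epsilon)\rfloor\ge cq/(4\epsilon)$. Then $\Omega_n(x)$ lies in $q$ arcs of total length at most $n\epsilon/q\le c/2$. Their images have total length at most $1/2$, so they leave a gap of length at least $1/(2q)$. Hence $1/(4q)\le C/n$, which gives $\epsilon\ge c/(16C)$. Thus $\omega$ is badly approximable. ∎

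By Lemma 1, for almost every rotation number, no pullback of $\mathfrak K$ by a homeomorphism attains (9) on the circle.

## V. CONCLUSIONS AND FUTURE WORK

For homeomorphisms of closed connected manifolds, we have characterized the topological conjugacy classes that contain a system whose trajectories fill at the optimal rate. For $d\ge2$, the condition is strict ergodicity when all trajectories are considered, and the existence of a fully supported ergodic measure when almost all are. For $d=1$, it is conjugacy to a badly approximable rotation. The same conditions govern the optimal rate of projection-based Koopman approximation with pullback Sobolev kernels.

These are existence results, and the construction of $\gamma$ uses knowledge of $f$. We do not claim that $\gamma^*(H_M)$ contains the smooth observables, or that it is invariant under $U_f$, as the data-dependent bounds of [1] require. We also do not control the separation of the samples. Two questions remain open here: when can the trajectories be made quasi-uniform, and can a diffeomorphism of a manifold other than a torus have all of its trajectories optimal?
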